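# XTrace revisited: Sharp variance estimates in stochastic trace estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epperly, Tropp, and Webber bounded the variance of the Hutch++, XTrace, and XNysTrace estimators in terms of the trailing singular values of the input matrix. This paper proves bounds that use the whole spectrum. For positive-semidefinite matrices, it also gives formulas for all three variances with relative error $O(d^{-1/8})$, where $d$ is an effective count of the eigenvalues near the approximation cutoff. For eigenvalues $\alpha^i$ and $m$ matrix–vector products, the root-mean-square error of XTrace has exact order $m^{-1/2}\alpha^{m/2}$, which improves the known bound by a factor $m$. For general square matrices with these singular values, the improvement is a factor $\sqrt m$, and this is optimal.

## 1. Introduction

Modern trace estimators combine low-rank approximation with Monte Carlo sampling. The XTrace and XNysTrace estimators of Epperly, Tropp, and Webber [5] use each matrix–vector product (matvec) for both purposes. This reuse makes the methods accurate, but it also makes their samples dependent, and the existing analysis handles the dependence by a worst-case estimate. We study the following question.

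> **Variance problem:** Given the spectrum of a matrix and a budget of $m$ matvecs, how large is the variance of each estimator?

### 1.1. Stochastic trace estimators

Fix $A\in\mathbb R^{N\times N}$. For XNysTrace, $A$ must be positive semidefinite (psd). A test matrix $\Omega$ determines a residual
$$
X(\Omega)=\begin{cases}PAP&\text{(Hutch++, XTrace)},\\ A-A\Omega(\Omega^*A\Omega)^\dagger(A\Omega)^*&\text{(XNysTrace)},\end{cases}
$$
where $P$ is the orthogonal projector onto $\operatorname{range}(A\Omega)^\perp$. Define
$$\operatorname{est}(\Omega,\omega)=\operatorname{tr}(A-X(\Omega))+\omega^*X(\Omega)\omega .$$

Set $k=m/3$ for Hutch++, $k=m/2$ for XTrace, and $k=m$ for XNysTrace. Draw a standard normal matrix $\Omega=[\omega_1\ \cdots\ \omega_k]$. The Hutch++ estimator $\widehat{\operatorname{tr}}_{\rm H++}$ [13] averages $\operatorname{est}(\Omega,\omega)$ over $k$ fresh standard normal vectors $\omega$. The estimators $\widehat{\operatorname{tr}}_{\rm X}$ and $\widehat{\operatorname{tr}}_{\rm XN}$ average the $k$ basic estimates $\widehat{\operatorname{tr}}_i=\operatorname{est}(\Omega_{-i},\omega_i)$, where $\Omega_{-i}$ omits column $i$. All three are unbiased.

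Let $E_r$ be the error in a best rank-$r$ approximation of $A$. For $r\le k-6$, and with its explicit constants suppressed, the main theorem of [5] states that
$$
\begin{aligned}
\operatorname{Var}\widehat{\operatorname{tr}}_{\rm H++}&\lesssim\frac{\|E_r\|_{\rm F}^2}{k-r},\qquad
\operatorname{Var}\widehat{\operatorname{tr}}_{\rm X}\lesssim\frac{k\|E_r\|^2}{k-r}+\frac{k\|E_r\|_{\rm F}^2}{(k-r)^2},\\
\operatorname{Var}\widehat{\operatorname{tr}}_{\rm XN}&\lesssim\frac{k^2\|E_r\|^2}{(k-r)^2}+\frac{k^2\|E_r\|_{\rm F}^2}{(k-r)^3}+\frac{k^2\|E_r\|_*^2}{(k-r)^4}.
\end{aligned}\tag{1.1}
$$

### 1.2. Spectral parameters

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $A^*A$ for Hutch++ and XTrace, and the eigenvalues of $A$ for XNysTrace. Put $\sigma_i=\sqrt{\gamma_i}$. For a real *level* $0<\ell<\operatorname{rank}A$, define the *threshold* $\kappa=\kappa_\ell>0$ by
$$\sum_i t_i=\ell,\qquad\text{where}\quad t_i=\frac{\gamma_i}{\gamma_i+\kappa}.$$
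Set $\kappa_\ell=0$ when $\ell\ge\operatorname{rank}A$. With $p_i=1-t_i$ and $\nu_i=\sqrt{t_ip_i}$, define
$$
d=\sum_it_ip_i,\quad h=\sum_it_i^2=\ell-d,\quad \nu=\sum_i\nu_i,\quad \mu=\frac1d\sum_i\sigma_it_ip_i,\quad\rho^2=\kappa+\mu^2 .
$$

The parameter $d$ is an effective count of the $\gamma_i$ near the threshold. It is the variance of a sum of independent Bernoulli variables with means $t_i$, so $d\ge1/4$ when $\ell$ is a half-integer. We often use the identities
$$\gamma_ip_i=\kappa t_i,\qquad\sigma_ip_i=\sqrt\kappa\,\nu_i,\qquad\sigma_i\nu_i=\sqrt\kappa\,t_i .$$

### 1.3. Theoretical guarantees

**Theorem 1.1 (Variance bounds).** *There is an absolute constant $c\in\mathbb N+\frac12$ with the following property. Suppose that $0<k-c<\operatorname{rank}A$. Evaluate the parameters at level $k-c$, and put $L=\kappa_{k-c}/\kappa_{k+c}\in[1,\infty]$.*

*(a) For every square matrix $A$,*
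$$\operatorname{Var}\widehat{\operatorname{tr}}_{\rm H++}\lesssim\kappa,\qquad\operatorname{Var}\widehat{\operatorname{tr}}_{\rm X}\lesssim\kappa\min\{k/d,\ L^4\nu^2\}.$$

*(b) If $A$ is normal, then*
$$\operatorname{Var}\widehat{\operatorname{tr}}_{\rm H++}\lesssim\frac{d\rho^2}k,\qquad\operatorname{Var}\widehat{\operatorname{tr}}_{\rm X}\lesssim\frac{d\rho^2}k+\rho^2\min\Bigl\{1,\frac{Ld\rho^2}{k\kappa}\Bigr\}^2 .$$

*(c) If $A$ is psd, then $\operatorname{Var}\widehat{\operatorname{tr}}_{\rm XN}\lesssim kh\kappa^2/d^2$.*

For matrices of smaller rank, the estimators are exact. To compare with (1.1), let $r<\ell$ and $\tau_r=\sum_{i>r}\gamma_i$. We have $\ell-r\le\sum_{i>r}t_i$. This sum is at most $\tau_r/\kappa$, and by Cauchy–Schwarz it is at most $(\tau_rd/\kappa)^{1/2}$. Hence
$$\kappa\le\frac{\tau_r}{\ell-r},\qquad\frac\kappa d\le\frac{\tau_r}{(\ell-r)^2}.\tag{1.2}$$
Thus, for all $r\le k-2c$, Theorem 1.1 implies each bound in (1.1) with only its last term retained.

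The second result identifies the variances themselves.

**Theorem 1.2 (Variance formulas).** *Let $A$ be psd with $\operatorname{rank}A>k$, and evaluate the parameters at level $k$. Put $b_i=\sigma_ip_i+\mu t_i$ and*
$$M_2=d\rho^2,\qquad M_3=\sum_ib_i^3-k\mu^3,\qquad M_4=\sum_ib_i^4-k\mu^4+\frac2d\Bigl(\sum_it_i(b_i^2-\mu^2)\Bigr)^2 .$$
*If $d$ exceeds an absolute constant, the following formulas hold with relative error $O(d^{-1/8})$:*
$$
\begin{aligned}
\operatorname{Var}\widehat{\operatorname{tr}}_{\rm H++}&\approx\frac{2M_2}k,\\
\operatorname{Var}\widehat{\operatorname{tr}}_{\rm X}&\approx\frac{2M_2}k+\frac{4(M_2M_4-M_3^2)+2(2M_3-\mu M_2)^2}{k^2\kappa^2},\\
\operatorname{Var}\widehat{\operatorname{tr}}_{\rm XN}&\approx\frac{2kh\kappa^2}{d^2}.
\end{aligned}
$$
*For every such matrix, the bounds in Theorem 1.1(b,c) are attained up to absolute constants.*

The relative error is uniform in $N$, $k$, and the spectrum. Under geometric decay, $d$ stays bounded, but Theorem 1.1 still leads to the exact order. Write RMS for the root-mean-square error.

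**Corollary 1.3 (Geometric decay).** *Fix $\alpha\in(0,1)$. Suppose that the nonzero singular values of $A$ are $\alpha,\alpha^2,\dots$, that $\operatorname{rank}A>k+c$, and that $m\ge m_0(\alpha)$. The constants below depend only on $\alpha$.*

*(a) We have $\operatorname{RMS}(\widehat{\operatorname{tr}}_{\rm X})\lesssim\alpha^{m/2}$, and some such matrices attain this order.*

*(b) If $A$ is psd, then*
$$\operatorname{RMS}(\widehat{\operatorname{tr}}_{\rm H++})\asymp\frac{\alpha^{m/3}}{\sqrt m},\qquad\operatorname{RMS}(\widehat{\operatorname{tr}}_{\rm X})\asymp\frac{\alpha^{m/2}}{\sqrt m},$$
*and the basic XTrace estimates satisfy $|\operatorname{Cor}(\widehat{\operatorname{tr}}_1,\widehat{\operatorname{tr}}_2)|\lesssim m^{-2}$.*

### 1.4. Benefits and limitations

1. **Faster rates.** For the spectrum in Corollary 1.3, the bounds in [5] are $\alpha^{m/3}$ for Hutch++ and $\sqrt m\,\alpha^{m/2}$ for XTrace. For $A=I$ with $N\gg m\gg1$, the XNysTrace variance is asymptotic to $2N/m$, whereas (1.1) gives $N^2/m^2$.

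2. **Exact constants.** Take eigenvalues $i^{-2}$, and let $m\to\infty$ and $N/m\to\infty$. The sums in Theorem 1.2 become beta integrals. For Hutch++ and XTrace, $\mu\sim\sqrt\kappa\sim\pi^2/(8k^2)$, and $M_j/(k\kappa^{j/2})$ tends to $\frac12,\frac12,\frac58$ for $j=2,3,4$. For XNysTrace, $\kappa\sim\pi^2/(4k^2)$ and $d\sim k/2$. The earlier bounds rank the methods in the reverse of their true order:

| | Hutch++ | XTrace | XNysTrace |
|---|---|---|---|
| Limit of $m^2\cdot\operatorname{RMS}$ | $9\pi^2/8\approx11.1$ | $\sqrt7\pi^2/4\approx6.5$ | $\pi^2/2\approx4.9$ |
| Constant given by [5] | above 22 | above 95 | above 249 |

3. **Error estimation.** The authors of [5] observed small XTrace correlations under rapid decay, which their bounds did not explain. Their Proposition 3.1 says that the squared posterior error estimate has mean $(1-\operatorname{Cor})/(1+(k-1)\operatorname{Cor})$ times the variance. By Corollary 1.3(b), this factor is $1+O(1/m)$.

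Like the theorem in [5], our results concern unnormalized Gaussian test vectors. We do not track absolute constants, so [5] can be stronger for small budgets or when a large spectral gap lies within $2c$ places of the cutoff. The bound involving $\nu$ is shown to be sharp only under geometric decay.

### 1.5. A brief history

Meyer et al. [13] introduced Hutch++. The bounds (1.1) reappear in Epperly's thesis [4, Ch. 15], and we know of no later improvement to them for XTrace. Hallman [8] and Madhavan et al. [11] study variants of the exchangeable estimators. Epperly and Webber [6] give sharp worst-case bounds for the one-sided residual $PA$. Our gains come from the two-sided residual $PAP$ and from cancellation in the covariance.

The threshold $\kappa$ is a standard object. Dereziński et al. [3] proved $\mathbb EP\approx\operatorname{diag}(p_i)$ under a stable rank condition, and related deterministic equivalents appear in [2, 10, 14]. Lemma 5.1 is a result of this type, and we prove the version we need.

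Expressing the covariance through leave-two-out differences is due to Kumar et al. [9] for cross-validation and to [5] for trace estimation. Pintelas [15] evaluates the corresponding term for regression in the proportional regime. Our integration by parts is related to the second-order Stein formula [1]. Section 3 adapts the argument of Halko, Martinsson, and Tropp [7] by averaging it over a random choice of the dominant indices.

### 1.6. Outline

Section 2 reduces the variances to properties of the residual, and Section 3 bounds the residual. Section 4 proves Theorem 1.1 and Corollary 1.3. Section 5 proves Theorem 1.2.

### 1.7. Notation

The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_*$. For a linear map on matrices, $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ are absolute unless stated otherwise.

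Each probabilistic estimate comes with a number called its *margin*. For deterministic $a$, we write $Y\prec a$ if, for every $s\ge1$, there are constants $C_s,c_s$ depending only on $s$ such that
$$(\mathbb E|Y|^s)^{1/s}\le C_sa\quad\text{whenever the margin is at least }c_s .$$
This relation is preserved by sums with uniform constants, products of boundedly many factors, and conditional expectations. If $g,g'$ are standard normal, $g,g',K$ are independent, and $\|K\|_{\rm F}\prec a$, then $\|Kg\|$, $g^*Kg'$, and $g^*Kg-\operatorname{tr}K$ are all $\prec a$.

## 2. Initial variance formulas

Let $X_n$ be the residual built from $n$ test vectors. Conditioning and exchangeability give, as in [5, §5],
$$
\operatorname{Var}\widehat{\operatorname{tr}}_{\rm H++}\le\frac2k\mathbb E\|X_k\|_{\rm F}^2,\qquad
\operatorname{Var}\widehat{\operatorname{tr}}\le\frac2k\mathbb E\|X_{k-1}\|_{\rm F}^2+\Bigl(1-\frac1k\Bigr)\operatorname{Cov}(\widehat{\operatorname{tr}}_1,\widehat{\operatorname{tr}}_2).\tag{2.1}
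$$
The second relation covers XTrace and XNysTrace. Both are equalities when $A$ is symmetric.

### 2.1. The covariance as a trace

Condition on $\Omega_0=[\omega_3\ \cdots\ \omega_k]$, and write $X=X(\Omega_0)$. Put $B=PA$ for XTrace and $B=X^{1/2}$ for XNysTrace. For a fresh standard normal vector $\omega$, let $y=B\omega$ and $q=y/\|y\|$. Appending $\omega$ to $\Omega_0$ subtracts the following matrix from the residual:
$$
D(\omega)=\begin{cases}qq^*X+Xqq^*-(q^*Xq)qq^*&\text{(XTrace)},\\X^{1/2}qq^*X^{1/2}&\text{(XNysTrace)}.\end{cases}
$$
If $B=0$, then $D=0$. Define a linear map on matrices by
$$\mathcal T(Z)=\mathbb E_\omega\bigl[(\omega^*Z\omega-\operatorname{tr}Z)\,D(\omega)\bigr].$$

**Proposition 2.1 (Covariance identity).** *We have $\operatorname{Cov}(\widehat{\operatorname{tr}}_1,\widehat{\operatorname{tr}}_2)=\mathbb E\operatorname{tr}\mathcal T^2$ and $|\operatorname{tr}\mathcal T^2|\lesssim\|X\|^2$.*

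*Proof.* Put $J(\omega)=\omega\omega^*-I$. The errors in the two basic estimates are $\langle X-D(\omega_2),J(\omega_1)\rangle$ and $\langle X-D(\omega_1),J(\omega_2)\rangle$. Expand their product. Each term containing $X$ vanishes when we average over one of $\omega_1,\omega_2$. The remaining term has conditional mean
$$\sum_{a,b,i,j}\mathbb E_\omega[D_{ab}J_{ij}]\,\mathbb E_\omega[D_{ij}J_{ab}]=\operatorname{tr}\mathcal T^2 .$$
Bessel's inequality gives $|\operatorname{tr}\mathcal T^2|\le\|\mathcal T\|_{\rm HS}^2\le2\mathbb E_\omega\|D\|_{\rm F}^2\lesssim\|X\|^2$. ∎

This recovers the order of the covariance bound in [5]. However, $\mathcal T$ sees only the quadratic part of $D(\omega)$, which can be much smaller than $D(\omega)$.

### 2.2. Evaluating the trace

Define $\eta=\mathbb E_\omega\|y\|^{-2}$, $\zeta=\mathbb E_\omega[y^*Xy/\|y\|^4]$, and $\xi_j=\operatorname{tr}X^j$.

**Proposition 2.2 (Covariance expansion).** *Assume that $\operatorname{rank}B\ge3$. For XTrace,*
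$$|\operatorname{tr}\mathcal T^2|\lesssim\eta^2\|X\|^2\|X\|_{\rm F}^4 ,\tag{2.2}$$
*and, when $A$ is symmetric,*
$$\operatorname{tr}\mathcal T^2=4\eta^2(\xi_2\xi_4-\xi_3^2)+2(2\eta\xi_3-\zeta\xi_2)^2+O(\eta^2\|X\|^3\|X\|_{\rm F}^3).\tag{2.3}$$
*For XNysTrace,*
$$\operatorname{tr}\mathcal T^2=2\eta^2\|X\|_{\rm F}^4+O(\eta^2\|X\|\|X\|_{\rm F}^3).\tag{2.4}$$

*Proof.* The map $\mathcal T$ annihilates antisymmetric matrices, so let $Z$ be symmetric. As a function of $y$, the matrix $D$ is homogeneous of degree zero and smooth away from the origin. Its weak second derivatives are locally integrable in dimension at least three. Two Gaussian integrations by parts therefore give
$$\mathcal T(Z)=\mathbb E_\omega\sum_{a,b}W_{ab}\,\partial_{y_a}\partial_{y_b}D,\qquad W=BZB^* .$$
For a scalar function $f$, the product rule reads
$$\sum_{a,b}W_{ab}\partial_a\partial_b(fyy^*)=2fW+2\bigl(W(\nabla f)y^*+y(\nabla f)^*W\bigr)+\langle\nabla^2f,W\rangle yy^* .\tag{2.5}$$
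For $f=\|y\|^{-2}$, we have $\|\nabla f\|\lesssim\|y\|^{-3}$ and $\|\nabla^2f\|\lesssim\|y\|^{-4}$. For $f=y^*Xy/\|y\|^4$, the same bounds hold with an extra factor $\|X\|$.

Consider XTrace. Since $D=PDP$, replacing $Z$ by $PZP$ does not change $\operatorname{tr}\mathcal T^2$. After this replacement, $W=XZX^*$. The first term of (2.5) contributes
$$\mathcal T_0(Z)=2\eta(WX+XW)-2\zeta W,\qquad\|\mathcal T_0\|_{\rm HS}\lesssim\eta\|X\|\|X\|_{\rm F}^2 .$$
For unit vectors $u,v$ and a contraction $K$, the maps $Z\mapsto Wuv^*$ and $Z\mapsto\langle K,W\rangle uv^*$ have Hilbert–Schmidt norm at most $\|X\|\|X\|_{\rm F}$. The other terms of (2.5) thus give
$$\|\mathcal T-\mathcal T_0\|_{\rm HS}\lesssim\eta\|X\|^2\|X\|_{\rm F}.$$
This proves (2.2).

If $X$ is symmetric with eigenvalues $x_i$, then $\mathcal T_0$ has eigenvalues $2x_ix_j(\eta(x_i+x_j)-\zeta)$ for $i\le j$ on the symmetric matrices. Half the sum of their squares over all pairs $(i,j)$ is the main term of (2.3). The diagonal correction and the contribution of $\mathcal T-\mathcal T_0$ fit in the error term.

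For XNysTrace, the same computation gives $\mathcal T_0(Z)=2\eta XZX$ and $\|\mathcal T-\mathcal T_0\|_{\rm HS}\lesssim\eta\|X\|\|X\|_{\rm F}$. Since $\operatorname{tr}\mathcal T_0^2=2\eta^2(\xi_2^2+\xi_4)$, we obtain (2.4). ∎

## 3. Error bounds for low-rank approximations

Put $\Gamma=\operatorname{diag}(\gamma_i)$ and $\Sigma=\Gamma^{1/2}$. An orthogonal similarity does not change the laws of the estimators. We may therefore assume that $A=\Sigma V^*$ with $V$ orthogonal for Hutch++ and XTrace, and that $A=\Gamma$ and $V=I$ for XNysTrace.

Suppose that $\Omega$ has $n\ge1$ columns. The matrix $G=V^*\Omega$ is standard normal, with rows $g_i^*$. Let $P$ project onto $\operatorname{range}(\Sigma G)^\perp$, and put
$$R=\Sigma P\Sigma,\qquad H=\sum_i\gamma_ig_ig_i^*,\qquad H_{-\mathsf J}=\sum_{i\notin\mathsf J}\gamma_ig_ig_i^* .$$
In both cases $B^*B=VRV^*$. Moreover,
$$v^*Rv=\min_x\sum_i\gamma_i(v_i-g_i^*x)^2 .\tag{3.1}$$

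We use two standard facts. First, if $F$ is an $a\times b$ standard normal matrix with $b\ge a+4$, then [7, Prop. 10.4]
$$\mathbb P\Bigl\{\|F^\dagger\|\ge\frac{\mathrm e\sqrt b}{b-a+1}\,u\Bigr\}\le u^{-(b-a+1)}\qquad(u\ge1).\tag{3.2}$$
Second, for any $\pi_i\in[0,1]$, there is a random set $\mathsf S$ with $\mathbb P\{i\in\mathsf S\}=\pi_i$ and $\bigl||\mathsf S|-\sum_i\pi_i\bigr|<1$. To construct it, lay intervals of lengths $\pi_i$ end to end and select those that meet a uniformly shifted copy of $\mathbb Z$ [12].

### 3.1. Upper bounds

**Lemma 3.1 (Small blocks).** *Fix a level $\ell$, and take the margin to be $n-\ell+d/2$. For each index set $\mathsf I$ with $|\mathsf I|\le\lceil d/8\rceil$, we have $\|R_{\mathsf{II}}\|\prec\kappa$.*

*Proof.* Resample the rows of $G$ in $\mathsf I$, and mark the resulting objects with primes. Then $H'\succeq H_{-\mathsf I}$, and $G'$ is independent of $G_{\mathsf I}$.

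Draw $\mathsf S$ with $\pi_i=t_i^2$, and enlarge it to size $\lceil\ell-d\rceil$. Then $\mathbb P\{i\notin\mathsf S\}\le2p_i$. The kernel of $G'_{\mathsf S}$ has dimension
$$n_0=n-\lceil\ell-d\rceil\ge d/2+\text{margin}-1 .$$
Let $Q_{\mathsf S}$ project onto this kernel, and put $Q=\mathbb E_{\mathsf S}Q_{\mathsf S}$. Thus $\operatorname{tr}Q=n_0$ and $\operatorname{tr}Q^2\le n_0$.

If $i\in\mathsf S$, then $Q_{\mathsf S}g_i'=0$. Otherwise, $\|Q_{\mathsf S}g_i'\|^2$ has the $\chi^2_{n_0}$ law. Minkowski's inequality gives $\|Qg_i'\|\prec p_i\sqrt{n_0}$. Since $\sum_i\gamma_ip_i^2=\kappa d$,
$$\tau:=\kappa d+n_0^{-1}\operatorname{tr}(QH'Q)\prec\kappa d .$$

Set $K=\tau(H'+\tau I)^{-1}$. By Cauchy–Schwarz,
$$n_0^2\le\operatorname{tr}\bigl(Q(H'+\tau I)Q\bigr)\,\operatorname{tr}(H'+\tau I)^{-1}\le2n_0\operatorname{tr}K .$$
So $0\preceq K\preceq I$ and $\operatorname{tr}K\ge n_0/2$. It follows that $K$ dominates a convex combination of orthogonal projectors of rank $\lfloor n_0/2\rfloor$.

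For $v$ supported on $\mathsf I$, impose the constraint $G_{\mathsf I}x=v_{\mathsf I}$ in (3.1), and bound the objective by $x^*(H'+\tau I)x$. This yields
$$R_{\mathsf{II}}\preceq\tau\,(G_{\mathsf I}KG_{\mathsf I}^*)^{-1}.$$
The function $1/\lambda_{\min}$ is convex and decreasing on positive-definite matrices. Conditional on $G'$, the moments of $\|(G_{\mathsf I}KG_{\mathsf I}^*)^{-1}\|$ are therefore at most those of $\|F^\dagger\|^2$, where $F$ is standard normal of size $|\mathsf I|\times\lfloor n_0/2\rfloor$. For a large margin, $\lfloor n_0/2\rfloor\ge2|\mathsf I|$, so (3.2) gives $\|F^\dagger\|^2\prec1/n_0\le2/d$. ∎

**Corollary 3.2 (Residual norms).** *With the same margin,*
$$P_{ii}\prec p_i,\qquad\operatorname{tr}R\prec\ell\kappa,\qquad\|R\|\prec\ell\kappa/d,\qquad\|R\|_{\rm F}^2\prec\ell h\kappa^2/d,$$
$$\|P\Sigma P\|\prec\rho,\qquad\|P\Sigma P\|_{\rm F}^2\prec d\rho^2 .$$

*Proof.* Lemma 3.1 gives $P_{ii}\prec\min\{1,\kappa/\gamma_i\}\le2p_i$, and the trace bound follows.

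Fix $a\in\{\frac12,1\}$, and put $\mu_a=d^{-1}\sum_i\gamma_i^at_ip_i$. Call $i$ a head index if $\gamma_i>\kappa$ and a tail index otherwise. Split $P\Gamma^aP$ accordingly. The tail part has spectral norm at most $\kappa^a$ and squared Frobenius norm at most $4\sum_i(\gamma_i^ap_i)^2$.

List the head indices in increasing order of $\gamma_i$, and cut the list into blocks of size $\lceil d/8\rceil$, allowing a shorter last block. A block $\mathsf I$ contributes a matrix of norm at most $\|R_{\mathsf{II}}\|\max_{i\in\mathsf I}\gamma_i^{a-1}$. For the first block, this maximum is at most $\kappa^{a-1}$. For any later block, it is at most the average of $\gamma_i^{a-1}$ over the preceding block. Since $\kappa/\gamma_i\le4t_ip_i$ on the head,
$$\|P\Gamma^aP\|\prec\kappa^a+\frac\kappa d\sum_{\rm head}\gamma_i^{a-1}\lesssim\kappa^a+\mu_a .$$

The head part is psd with trace $\sum_{\rm head}\gamma_i^aP_{ii}\prec d\mu_a$. Hence
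$$\|P\Gamma^aP\|_{\rm F}^2\prec\sum_i(\gamma_i^ap_i)^2+d\mu_a(\kappa^a+\mu_a).$$
Finally, $\mu_{1/2}=\mu$ and $\mu_1=h\kappa/d$, and $P\Gamma P$ has the same eigenvalues as $R$. ∎

### 3.2. Lower bounds

To control $\eta$, we must show that the one-sided residual is not too small. A dual averaging argument does this.

**Lemma 3.3 (Inverse Gram matrix).** *Fix a level $\ell$, and take the margin to be $\ell+d/2-n$. If $|\mathsf J|\le2$, then*
$$(H_{-\mathsf J}^{-1})_{jj}\prec\frac1{\ell\kappa},\qquad\operatorname{tr}H_{-\mathsf J}^{-1}\prec\frac1\kappa .$$

*Proof.* Draw $\mathsf S$ with $\pi_i=1-p_i^2\le2t_i$, and note that $\sum_i\pi_i=\ell+d$. The set $\mathsf T=\mathsf S\setminus\mathsf J$ contains only indices with $\gamma_i>0$, and $|\mathsf T|-n\ge d/2+\text{margin}-3$. For a large margin, $H_{-\mathsf J}$ is therefore invertible almost surely, and $|\mathsf T|\gtrsim\ell$.

Let $u^{\mathsf T}$ be the shortest vector supported on $\mathsf T$ with $G^*u^{\mathsf T}=e_j$. Then $\|u^{\mathsf T}\|^{-2}$ has the $\chi^2_{|\mathsf T|-n+1}$ law, and the direction of $u^{\mathsf T}$ is uniform in $\mathbb R^{\mathsf T}$. Hence $u_i^{\mathsf T}\prec(\ell d)^{-1/2}$.

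The average $u=\mathbb E_{\mathsf S}u^{\mathsf T}$ satisfies $G^*u=e_j$ and $u_i\prec t_i(\ell d)^{-1/2}$. The minimum-norm characterization of the inverse gives
$$(H_{-\mathsf J}^{-1})_{jj}\le\sum_{\gamma_i>0}\frac{u_i^2}{\gamma_i}\prec\frac1{\ell d}\sum_i\frac{t_ip_i}\kappa=\frac1{\ell\kappa}.$$
Sum over $j\le n\le2\ell$ to bound the trace. ∎

We apply this lemma through two identities. If $H_+$ is the matrix $H$ formed after appending $\omega$ to the test matrix, a Schur complement gives
$$\|B\omega\|^{-2}=(H_+^{-1})_{n+1,n+1}.\tag{3.3}$$
For $i\ne j$, the Sherman–Morrison formula gives
$$P_{ii}=\frac1{1+\gamma_ig_i^*H_{-i}^{-1}g_i},\qquad|P_{ij}|=\frac{\sigma_i\sigma_jP_{ii}\,|g_i^*H_{-ij}^{-1}g_j|}{1+\gamma_jg_j^*H_{-ij}^{-1}g_j}\le\sigma_i\sigma_jP_{ii}P_{jj}\,|g_i^*H_{-ij}^{-1}g_j| .\tag{3.4}$$

## 4. The complete variance bounds

Let $k-2\le n\le k$. We apply Lemma 3.1 and Corollary 3.2 at level $k-c$. When $L<\infty$, we also apply Lemma 3.3 at level $k+c$; in that case $\operatorname{rank}B\ge3$. All margins are at least $c-2$. Only finitely many moments are needed, so one absolute value of $c$ suffices. From (3.3) and (3.4),
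$$\|y\|^{-2}\prec\frac L{k\kappa},\qquad\eta\prec\frac L{k\kappa},\qquad P_{ij}\prec L\nu_i\nu_j\quad(i\ne j).\tag{4.1}$$

### 4.1. Normal and psd matrices

*Proof of Theorem 1.1(b).* For normal $A$, we can write $A=\Sigma^{1/2}U\Sigma^{1/2}$ with $U$ orthogonal. By Hölder's inequality, each Schatten norm of $PAP$ is at most the same norm of $P\Sigma P$. Hence $\|X\|\prec\rho$ and $\|X\|_{\rm F}^2\prec d\rho^2$. Proposition 2.1, (2.2), and (4.1) give
$$|\operatorname{Cov}(\widehat{\operatorname{tr}}_1,\widehat{\operatorname{tr}}_2)|\lesssim\rho^2\min\Bigl\{1,\frac{Ld\rho^2}{k\kappa}\Bigr\}^2 .\tag{4.2}$$
Insert these estimates into (2.1). ∎

*Proof of Theorem 1.1(c).* Here $X=R$, so the first term in (2.1) is $\lesssim h\kappa^2/d\le kh\kappa^2/d^2$. If $d<4c$, Proposition 2.1 bounds the covariance by a multiple of $\mathbb E\|R\|_{\rm F}^2\lesssim kh\kappa^2/d^2$.

For larger $d$, observe that at any level
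$$\sum_i\frac{\gamma_i}{\gamma_i+\kappa/2}=\sum_i\frac{2t_i}{1+t_i}\ge\ell+\frac d2,\qquad\sum_i\frac{\gamma_i}{\gamma_i+2\kappa}=\sum_i\frac{t_i}{1+p_i}\le\ell-\frac d2 .\tag{4.3}$$
Thus $d\ge4c$ implies $L\le2$. Now (2.4) and (4.1) bound the covariance by a multiple of $h^2\kappa^2/d^2$. ∎

### 4.2. General square matrices

*Proof of Theorem 1.1(a).* We have $\|X\|_{\rm F}^2\le\operatorname{tr}R\prec k\kappa$ and $\|X\|^2\le\|R\|\prec k\kappa/d$. With (2.1) and Proposition 2.1, these give the Hutch++ bound and the first XTrace bound. Since $\nu\ge d\ge1/4$, it remains to show that $\operatorname{tr}\mathcal T^2\prec L^4\kappa\nu^2$ when $L<\infty$.

We use the invariance of the trace under similarity. Put $\Lambda=\operatorname{diag}(\sqrt{\nu_i})$, which is invertible on $\operatorname{range}A$. The columns of $D$ lie in this range. Hence $|\operatorname{tr}\mathcal T^2|$ is at most the squared Hilbert–Schmidt norm of $Z\mapsto\Lambda^{-1}\mathcal T(\Lambda Z)$. One integration by parts gives $\mathcal T(ve_b^*)=\mathbb E_\omega[(e_b^*\omega)\,\partial_vD]$. Bessel's inequality in the index $b$ then yields
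$$|\operatorname{tr}\mathcal T^2|\le\sum_a\mathbb E_\omega\|\Lambda^{-1}\partial_{\Lambda e_a}D\|_{\rm F}^2 .$$

To compute the derivative, write $D=X-(I-qq^*)B(P-qq^*)$ and use $\partial_vq=(I-qq^*)Bv/\|y\|$. The triangle inequality gives
$$\|y\|\,\|\Lambda^{-1}\partial_vD\|_{\rm F}\lesssim\|B\|\|\Lambda^{-1}Bv\|+\bigl(\|\Lambda^{-1}B\|+\|\Lambda^{-1}q\|\|B\|\bigr)\|Bv\| .$$
Therefore
$$|\operatorname{tr}\mathcal T^2|\lesssim\mathbb E_\omega\frac{\|B\|^2\|\Lambda^{-1}B\Lambda\|_{\rm F}^2+\bigl(\|\Lambda^{-1}B\|_{\rm F}^2+\|\Lambda^{-1}q\|^2\|B\|^2\bigr)\|B\Lambda\|_{\rm F}^2}{\|y\|^2}.\tag{4.4}$$

Next we bound the entries of $B=P\Sigma V^*$. By Corollary 3.2 and (4.1),
$$(P\Sigma)_{ij}\prec\sqrt\kappa\,\nu_i(\delta_{ij}+Lt_j),\qquad\text{so}\qquad\|e_i^*B\|^2\prec L^2k\kappa\nu_i^2 .$$
The law of $P$ is invariant under conjugation by a diagonal sign matrix. We may therefore insert independent random signs into $Be_a=\sum_jV_{aj}P\Sigma e_j$ without changing the laws of $|B_{ia}|$ and $\|Be_a\|$. Apply the scalar and Hilbert-space Khintchine inequalities, using $\sum_jV_{aj}^2=1$ and $\|P\Sigma e_j\|^2=R_{jj}\prec\kappa$. We obtain
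$$B_{ia}\prec L\sqrt\kappa\,\nu_i,\qquad\|Be_a\|^2\prec\kappa .$$

Summing these bounds, and using (4.1) for the last estimate, gives
$$\|\Lambda^{-1}B\Lambda\|_{\rm F}^2\prec L^2\kappa\nu^2,\quad\|\Lambda^{-1}B\|_{\rm F}^2\prec L^2k\kappa\nu,\quad\|B\Lambda\|_{\rm F}^2\prec\kappa\nu,\quad\|\Lambda^{-1}q\|^2\prec L^3\nu .$$
Since $\|B\|^2\prec k\kappa$ and $\|y\|^{-2}\prec L/(k\kappa)$, the right side of (4.4) is $\prec L^4\kappa\nu^2$. ∎

### 4.3. Proof of Corollary 1.3

In this subsection, constants depend on $\alpha$. At the trial threshold $\alpha^{2x}$ with $x\ge0$, the sum of the $t_i$ is at most $x+(1-\alpha^2)^{-1}$. For $j=k+c+\frac12\le\operatorname{rank}A$, the same sum is at least $j-\alpha^{2(x-j)}/(1-\alpha^2)$. Hence $\kappa_{k-c}\asymp\kappa_{k+c}\asymp\alpha^{2k}$, and $L\lesssim1$.

Because $\nu_i\le\min\{\sigma_i/\sqrt\kappa,\sqrt\kappa/\sigma_i\}$, we have $\frac14\le d\le\nu\lesssim1$. Also $d\mu\le\sqrt\kappa\,\nu$, so $\rho^2\asymp\kappa$. Theorem 1.1 now gives all the upper bounds on the error.

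For psd $A$, interlacing gives $\|X_n\|\ge\alpha^{n+1}$. The first terms in (2.1) therefore have order $\alpha^{2k}/k$. By (4.2), the covariance is $O(\alpha^{2k}/k^2)$. This proves (b).

For sharpness in (a), take $A=\left[\begin{smallmatrix}0&\Sigma_0\\0&0\end{smallmatrix}\right]$ with $\Sigma_0=\operatorname{diag}(\alpha^i)$. The error in $\widehat{\operatorname{tr}}_i$ is linear in the upper half of $\omega_i$, which enters no other basic estimate. The basic estimates are thus uncorrelated. Each has variance $\mathbb E\|y\|^2$ with $n=k-1$, which is $\gtrsim k\kappa$ by (4.1) and Jensen's inequality. ∎

## 5. The variance formulas

Throughout this section, the level is $k$, the number of test vectors satisfies $k-2\le n\le k$, and the margin is $d$. Both margins in Section 3 are then at least $d/2-2$.

### 5.1. Entries of the projector

**Lemma 5.1.** *We have $P_{ii}-p_i\prec t_ip_id^{-1/2}$, and $P_{ij}\prec\nu_i\nu_jd^{-1/2}$ for $i\ne j$.*

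*Proof.* We first show that, for $|\mathsf J|\le2$,
$$\|H_{-\mathsf J}^{-1}\|\prec\frac1{\kappa d},\qquad\|H_{-\mathsf J}^{-1}\|_{\rm F}\prec\frac1{\kappa\sqrt d}.\tag{5.1}$$
Append $n_1=\lfloor d/4\rfloor$ test vectors, and let $K$ be the inverse of the enlarged matrix $H_{-\mathsf J}$. Lemma 3.3 gives $\operatorname{tr}K\prec1/\kappa$. By block inversion, $H_{-\mathsf J}^{-1}$ is the nonzero block of the Nyström residual of $K$ for the last $n_1$ coordinate vectors.

The law of $K$ is invariant under orthogonal conjugation, so we may replace these coordinate vectors by independent standard normal vectors. Condition on $K$, and apply Corollary 3.2 to $K$ at level $n_1/2$. By (1.2) with $r=0$, the residual norm divided by $\operatorname{tr}K$ is $\prec1/n_1$. This proves the first bound in (5.1). The second follows from the first and Lemma 3.3. The estimate for $P_{ij}$ now follows from (3.4).

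For the diagonal, put $w=\kappa\operatorname{tr}H^{-1}$ and $w_i=\kappa g_i^*H_{-i}^{-1}g_i$. Since $0\le\operatorname{tr}(H_{-i}^{-1}-H^{-1})\le\|H_{-i}^{-1}\|$, we have $w_i-w\prec d^{-1/2}$ and $w_i\prec1$. Formula (3.4) becomes
$$P_{ii}=\frac{p_i}{p_i+t_iw_i},\qquad p_i-P_{ii}=t_iP_{ii}(w_i-1).\tag{5.2}$$
The differences $p_i-P_{ii}$ sum to $n-k$. Thus
$$(w-1)\sum_it_iP_{ii}=n-k-\sum_it_iP_{ii}(w_i-w)\prec d^{1/2}.$$
By Cauchy–Schwarz,
$$\Bigl(\sum_it_iP_{ii}\Bigr)^{-1}\le d^{-2}\sum_it_ip_i(p_i+t_iw_i)\prec1/d .$$
Hence $w-1\prec d^{-1/2}$, and (5.2) completes the proof. ∎

### 5.2. Traces of powers of the residual

For $\Theta=\operatorname{diag}(\theta_i)$, put $a_i=p_i\theta_i$ and $\bar\theta=d^{-1}\sum_it_ia_i$. Define $M_2(\Theta)=\sum_ia_i^2+d\bar\theta^2$. Define $b_i$, $M_3(\Theta)$, and $M_4(\Theta)$ as in Theorem 1.2, with $(\theta_i,\bar\theta)$ in place of $(\sigma_i,\mu)$. Then $M_j(\Sigma)=M_j$. Let $\beta=k\kappa/d$.

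**Lemma 5.2.** *Let $\Theta$ be a convex combination of $\Sigma/\rho$ and $\Gamma/\beta$. For $j=2,3,4$,*
$$M_j(\Theta)=O(d),\qquad\operatorname{tr}(P\Theta P)^j-M_j(\Theta)\prec d^{(j+3)/8}.$$

*Proof.* Put $Z=P\Theta P$. The definitions and Corollary 3.2 give
$$0\le a_i\le1,\qquad\sum_it_ia_i\le d,\qquad\sum_ia_i^2\le d,\qquad\|Z\|\prec1,\qquad\|Z\|_{\rm F}^2\prec d .$$

*Step 1: A generating function.* For $x\ge0$, let $P_x$ be the projector obtained when $\Gamma$ is replaced by $\Gamma_x=\Gamma(I+x\Theta)^{-1}$. If the columns of $U$ form an orthonormal basis of $\operatorname{range}P$, then
$$P_x=(I+x\Theta)^{1/2}U(I+xU^*\Theta U)^{-1}U^*(I+x\Theta)^{1/2}.$$
Consequently,
$$\operatorname{tr}\bigl[Z(I+xZ)^{-1}\bigr]=\sum_i\frac{\theta_i}{1+x\theta_i}(P_x)_{ii}.\tag{5.3}$$

*Step 2: Its deterministic approximation.* Write the level-$k$ threshold of $\Gamma_x$ as $\kappa/(1+z)$. The corresponding weights are
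$$t_i(x)=\frac{t_i(1+z)}{1+xa_i+zt_i},\qquad p_i(x)=\frac{p_i(1+x\theta_i)}{1+xa_i+zt_i}.$$
The equation $\sum_it_i(x)=k$ takes the form
$$F(x,z):=\frac1d\sum_i\frac{t_i(zp_i-xa_i)}{1+xa_i+zt_i}=0 .$$
For complex $|x|,|z|\le\frac14$, the function $F$ is analytic and bounded by one. Also $F(0,0)=0$ and $\partial_zF(0,0)=1$. The implicit function theorem gives an analytic solution with $|z(x)|\le\frac14$ on a disc $|x|\le x_0$ of absolute radius, and this solution is real for real $x$.

For $0\le x\le x_0$, we have $\sum_it_i(x)p_i(x)\asymp d$. Applying Lemma 5.1 to $\Gamma_x$ in (5.3) gives
$$\operatorname{tr}\bigl[Z(I+xZ)^{-1}\bigr]-\psi(x)\prec d^{-1/2}\sum_it_ia_i\le d^{1/2},\qquad\psi(x):=\sum_i\frac{a_i}{1+xa_i+z(x)t_i}.$$

*Step 3: Comparing coefficients.* Write $\psi(x)=\sum_{j\ge1}(-x)^{j-1}\psi_j$. On the disc, $\psi(x)-\psi(0)=O(d)$. Cauchy's estimates give $\psi_j=O(d)$ for $j=2,3,4$, and they bound the remainder after the cubic term by $O(dx^4)$ for $0\le x\le x_0/2$. The corresponding remainder in (5.3) is at most $x^4\operatorname{tr}Z^5\prec dx^4$. Therefore
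$$\sum_{j=1}^4(-x)^{j-1}(\operatorname{tr}Z^j-\psi_j)\prec d^{1/2}+dx^4 .$$
Interpolate this cubic at $x=0,\varepsilon,2\varepsilon,3\varepsilon$ with $\varepsilon=d^{-1/8}$. We obtain $\operatorname{tr}Z^j-\psi_j\prec d^{(j+3)/8}$.

*Step 4: Identifying the coefficients.* Let
$$\phi(x,z)=\sum_i\log(1+xa_i+zt_i)-k\log(1+z).$$
Then $\partial_z\phi=0$ at $z(x)$, so $\psi(x)=\frac{\mathrm d}{\mathrm dx}\phi(x,z(x))$. We have $\partial_z^2\phi(0,0)=d$ and $\sum_it_i(b_i-\bar\theta)=0$. With $\Delta=\sum_it_i(b_i^2-\bar\theta^2)$, it follows that $\partial_z\phi(x,\bar\theta x)=\Delta x^2+\cdots$ and $z(x)=\bar\theta x-\Delta x^2/d+\cdots$. Hence, through order $x^4$,
$$\phi(x,z(x))=\sum_{j=1}^4\frac{(-1)^{j-1}x^j}j\Bigl(\sum_ib_i^j-k\bar\theta^j\Bigr)-\frac{\Delta^2x^4}{2d}.$$
Since $\sum_ib_i^2-k\bar\theta^2=\sum_ia_i^2+d\bar\theta^2$, differentiation gives $\psi_j=M_j(\Theta)$ for $j=2,3,4$. ∎

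### 5.3. Proof of Theorem 1.2

Since $\operatorname{rank}A\ge k+d$, Proposition 2.2 applies. Lemma 5.1 gives $\operatorname{tr}R-k\kappa\prec k\kappa d^{-1/2}$, and Corollary 3.2 gives $\|R\|_{\rm F}\prec k\kappa d^{-1/2}$. Thus $\|y\|^2-k\kappa\prec k\kappa d^{-1/2}$. Lemma 3.3 and (3.3) give $\|y\|^{-2}\prec1/(k\kappa)$, so
$$k\kappa\|y\|^{-2}-1\prec d^{-1/2},\qquad k\kappa\eta-1\prec d^{-1/2}.\tag{5.4}$$

**Hutch++.** Here $A=\Sigma$ and $X=P\Sigma P$. Lemma 5.2 gives
$$\operatorname{tr}X^j-M_j\prec d^{7/8}\rho^j,\qquad M_j=O(d\rho^j)\qquad(j=2,3,4).\tag{5.5}$$
The case $j=2$ and the equality in (2.1) prove the first formula.

**XTrace.** The estimates (5.5) still hold, and we also need $\zeta$. Polarizing the case $j=2$ of Lemma 5.2 shows that $\operatorname{tr}(B^*XB)=\operatorname{tr}(P\Sigma P\Gamma)$ differs from
$$\sum_ip_i^2\sigma_i\gamma_i+\mu\sum_it_ip_i\gamma_i=\kappa d\mu+\kappa h\mu=k\kappa\mu$$
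by an amount $\prec d^{5/8}\rho\beta=k\kappa\rho d^{-3/8}$. Moreover, $\|B^*XB\|_{\rm F}\le\|X\|\|R\|_{\rm F}\prec k\kappa\rho d^{-1/2}$. Together with (5.4), these bounds give $k\kappa\zeta-\mu\prec\rho d^{-3/8}$.

Let $\mathcal V$ be the claimed formula, and put $\mathcal S=d\rho^2/k+d^2\rho^6/(k\kappa)^2$. Substituting our estimates into (2.3) and (2.1), and using $k\ge d$, we obtain
$$\operatorname{Var}\widehat{\operatorname{tr}}_{\rm X}=\mathcal V+O(d^{-1/8}\mathcal S).$$

It remains to show that $\mathcal V\gtrsim\mathcal S$. Cauchy–Schwarz gives $\xi_2\xi_4\ge\xi_3^2$, so (5.5) implies
$$M_2M_4-M_3^2\ge-O(d^{-1/8})\,d^2\rho^6 .$$
If $\mu\le6\sqrt\kappa$, then $\mathcal S\lesssim d\rho^2/k$, and the term $2M_2/k$ suffices.

Suppose instead that $\mu>6\sqrt\kappa$. We use $b_i^3\ge3\mu^2\sigma_ip_it_i^2+\mu^3t_i^3$, together with $\sigma_ip_i\le\sqrt\kappa/2$ and $\sum_i(t_i-t_i^3)\le2d$. These give
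$$M_3\ge3d\mu^2(\mu-\sqrt\kappa/2)-2d\mu^3\ge\tfrac34d\mu^3 .$$
Since $M_2\le\frac{37}{36}d\mu^2$, we get $2M_3-\mu M_2\gtrsim d\rho^3$. In both cases, $\mathcal V\asymp\mathcal S$ for large $d$.

**XNysTrace.** Here $X=R$. Put $M=M_2(\Gamma)=h\kappa^2+h^2\kappa^2/d=kh\kappa^2/d$. Lemma 5.2 gives
$$\|R\|_{\rm F}^2-M\prec d^{-3/8}(k/h)M .$$
When $h/k$ is small, we use Lemma 5.1 instead. It gives $\sum_iR_{ii}^2-h\kappa^2\prec h\kappa^2d^{-1/2}$ and $\sum_{i\ne j}R_{ij}^2\prec h^2\kappa^2/d$. Therefore
$$\|R\|_{\rm F}^2-M\prec(d^{-1/2}+h/k)M .$$
The better of these two bounds is $O(d^{-3/16}M)$.

The remainder in (2.4) is
$$\prec(k\kappa)^{-2}\,(k\kappa/d)\,M^{3/2}\le d^{-1/2}\,kh\kappa^2/d^2 .$$
By (2.1), (2.4), and (5.4), the variance equals
$$\frac{2M}k+\frac{2M^2}{k^2\kappa^2}=\frac{2kh\kappa^2}{d^2}$$
with the stated relative error.

**Sharpness of Theorem 1.1.** For large $d$, (4.3) shows that $\kappa_{k\pm c}$ lie within a factor two of $\kappa_k$. Hence $L\le4$, and all parameters at levels $k-c$ and $k$ are comparable. The bounds in Theorem 1.1(b,c) are therefore at most constant multiples of $d\rho^2/k$, $\mathcal S$, and $kh\kappa^2/d^2$, which are the orders of the three variances. ∎
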